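\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Argmin}{\operatorname*{Argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Complexity of Optimization with Least Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the constraints of a convex program are inconsistent, the model of Dai and Zhang minimizes the objective over the points of least violation. The resulting problem lies on the boundary of feasibility however the right-hand side is perturbed, so the usual complexity bounds say nothing about its solutions or its optimal value. We show that its complexity depends on whether the constraint cone is polyhedral.
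First, for every pointed semialgebraic cone that is not polyhedral, approximating the optimal value within a constant is PosSLP-hard. This holds for linear data, bounded variables and all right-hand sides in a cube of inverse polynomial size. On such a cube the penalty method can need a doubly exponential parameter.
Second, for polyhedral cones and convex polynomial data of degree $d$, most right-hand sides admit an error bound with the sharp exponent $1/d$ and a singly exponential constant. The worst-case exponent is exponentially small.
Last, we give a deterministic polynomial-time method for this class, which includes convex nonlinear programming with polynomial data. It treats feasible and infeasible problems alike and needs no constraint qualification. It approximates an exact solution after an arbitrarily small, explicitly reported change of the right-hand side, and for most right-hand sides it makes no change.

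\medskip\noindent{\bf Key words}: least constraint violation, computational complexity, convex polynomial, error bound, conic optimization, PosSLP.
\end{abstract}

\section{Introduction}

Polynomial-time algorithms for convex optimization return a point that is almost feasible and almost optimal \cite{GLS}. For a feasible problem this usually determines the optimal value. That value is a convex function of the right-hand side, so it is locally Lipschitz in the interior of its domain. Only right-hand sides near the boundary of feasibility cause trouble, and a small perturbation removes them.

The situation is different when the constraints are inconsistent. Dai and Zhang \cite{DZ} proposed to minimize the objective over the points of least violation. This amounts to moving the right-hand side to the nearest feasible one, which is always a boundary point. They closed their paper with two questions. Is there one algorithm for both feasible and infeasible problems? Can the model be solved for other cones than that of nonlinear programming, such as the semidefinite cone?

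Several convergent methods are known. Chiche and Gilbert \cite{CG} proved linear convergence of the augmented Lagrangian method for infeasible convex quadratic programs. Dai and Zhang \cite{DZ2} studied that method for general convex problems, and Andrews, Carpentier and Taylor \cite{ACT} proved convergence and rates under weaker hypotheses. Fu and Chen \cite{FC} gave an SQP-type method for nonlinear semidefinite programs. To our knowledge, none of this work gives a bound, polynomial in the input length, on the cost of approximating the solution or the optimal value under nonlinear constraints. We answer both questions at this level.

Consider the problem
\begin{equation}\label{P}
\begin{array}{cl}
\displaystyle\min_{x\in X} & f(x)\\[3pt]
{\rm s.t.} & g(x)+b\in K,
\end{array}
\end{equation}
where $K\subset\R^k$ is a closed convex cone with dual cone $K^*$, and $X\subset\R^n$ is a nonempty rational polytope, for instance a large box. Remark \ref{nobox} treats $X=\R^n$. The function $f$ and the components of $g$ are rational polynomials of degree at most $d$, where $d\ge2$ is written in unary. We assume that $f$ is convex on $\R^n$ and that $\ip{a}{g(\cdot)}$ is concave on $\R^n$ for every $a\in K^*$. The latter is the graph-convexity of \cite{DZ}. Unmarked norms are Euclidean.

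\begin{definition}
Let $\theta_b(x)=\frac12\dist(g(x)+b,K)^2$. The set of points of least violation, the optimal value and the solution set are
$$
S(b)=\Argmin_{x\in X}\theta_b(x),\qquad v(b)=\min_{x\in S(b)}f(x),\qquad S^*(b)=\Argmin_{x\in S(b)}f(x).
$$
The element of $S^*(b)$ of least norm is denoted by $x^*(b)$.
\end{definition}

A simple example shows where the difficulty lies. Let $0\le\delta\le1$, $X=[-1,1]\times[0,1]$, and consider
$$
\min\ -x_2\quad{\rm s.t.}\quad x_1\le-1,\quad x_1\ge1+\delta x_2 .
$$
Minimizing the violation over $x_1$ leaves $(1+\delta x_2/2)^2$. So the optimal value is $-1$ if $\delta=0$ and $0$ if $\delta>0$. The penalty method sees the difference only when its parameter is of order $1/\delta$. Perturbing the right-hand side does not help. Perturbing all coefficients changes the problem, since for $\delta=0$ it collapses $S(b)$ to a point and makes $f$ irrelevant. With linear data, a nonzero $\delta$ is at worst exponentially small. The question is whether nonlinear constraints can produce a much smaller effective $\delta$ that survives perturbation of $b$.

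\begin{definition}\label{tasks}
Fix a cone $K_0$ and consider the problems (\ref{P}) with $K=\{0\}^q\times\R^p_+\times K_0^m$, where $q,p,m$ are arbitrary. We define two tasks, in which $\varepsilon\in(0,1)$ is rational.
\begin{itemize}
\item[(T1)] Given the data, a rational $b$ and $\varepsilon$, approximate $v(b')$ within $\varepsilon$ for some $b'$ with $\|b'-b\|\le\varepsilon$.
\item[(T2)] Given the data, a rational cube $b^0+[0,\sigma]^k$ and $\varepsilon$, choose an integer $N$. Then, given a point $b$ of the grid $b^0+(\sigma/N)\{1,\dots,N\}^k$, approximate $v(b)$ within $\varepsilon$. Failure is allowed on a fraction $\varepsilon$ of the grid.
\end{itemize}
\end{definition}

Recall that PosSLP is the problem of deciding whether the integer computed from $1$ by a straight-line program with operations $+,-,\times$ is positive. With an oracle for it one can simulate polynomially many exact arithmetic operations and comparisons, and compare sums of square roots \cite{ABKM}. No polynomial-time algorithm for it is known, even with randomization.

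\begin{theorem}\label{main}
Let $K_0$ be a closed convex pointed cone.
\begin{itemize}
\item[(i)] If $K_0$ is a rational polyhedral cone, then (T1) and (T2) can be solved in deterministic polynomial time. The algorithms also approximate $x^*(b')$, respectively $x^*(b)$, within $\varepsilon$.
\item[(ii)] If $K_0$ is semialgebraic and not polyhedral, then a polynomial-time algorithm for (T1) puts PosSLP in P, and one for (T2) puts PosSLP in BPP. This holds even for linear $f$ and $g$.
\end{itemize}
\end{theorem}

The separation also has an unconditional form. In case (i), a penalty parameter with polynomially many digits suffices for most $b$ (Corollary \ref{penalty}). In case (ii), exponentially many digits may be needed throughout a cube (Theorem \ref{hard}).

The closest earlier results are the following. For linear constraints and quadratic $f$, two applications of the algorithm in \cite{KTK} solve the model exactly. Slot, Steurer and Wiedmer \cite{SSW} approximately minimize a convex polynomial over a polyhedron in polynomial time. Our Lemma \ref{three} is a variant of their structure theorem. For systems of convex polynomial inequalities, the worst-case H\"older exponent in an error bound is $d^{-n}$; see \cite{BLY,EB}. Generic regularity theorems such as \cite{DL,BHP} do not bound the constants involved, and the two cases of Theorem \ref{main} are separated by such bounds. On the side of hardness, Tarasov and Vyalyi \cite{TV} reduced PosSLP to exact semidefinite feasibility. That problem becomes polynomial when all entries are randomly perturbed \cite{AA}. Etessami and Yannakakis \cite{EY} used PosSLP to separate approximate fixed points from points near exact ones. The simulation of multiplication by an arbitrary curved function at a tiny scale, used in Lemma \ref{circuit}, follows an idea of Miltzow and Schmiermann \cite{MS}. Our algorithm is a quantitative form of the facial reduction of Borwein and Wolkowicz \cite{BW}.

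Section 2 proves the lower bounds. Section 3 develops growth estimates for polyhedral cones and counts the exceptional right-hand sides. Section 4 presents the algorithm, the error bounds and a multiplier rule related to L-stationarity. Section 5 discusses the scope of the results.

\section{Nonpolyhedral Conic Problems with Least Constraint Violation}

In this section $K_0$ is a fixed closed convex pointed cone which is semialgebraic and not polyhedral. Choose a rational $e\in{\rm int}\,K_0^*$ with $\|e\|_1\le1$, and put
$$
D=\{s\in K_0:\ip{e}{s}=1\},\qquad \Phi(z)=\max_{s\in D}\ip{-z}{s}.
$$
The set $D$ is compact and is not a polytope. From the definition,
\begin{equation}\label{bdry}
z+ue\in K_0^*\ \text{ is orthogonal to a nonzero element of }K_0\quad\Longrightarrow\quad u=\Phi(z).
\end{equation}

\begin{lemma}\label{curved}
There are rational vectors $z^0,z^1$ such that $\varphi(t)=\Phi(z^0+tz^1)$ is $C^3$ on $[-1,1]$, and
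$$
0<\varphi''(0)\le1,\qquad |\varphi''(t)-\varphi''(0)|\le\varphi''(0)|t|\quad(|t|\le1).
$$
Moreover $\|z^i\|_1\le1$ and $|\ip{z^i}{s}|\le\ip{e}{s}$ for $s\in K_0$ and $i=0,1$.
\end{lemma}
\begin{proof}
By cell decomposition \cite[Chapter 7]{vdD}, $\Phi$ is $C^3$ on a dense open set with finitely many connected components. Suppose that its Hessian vanishes there. Then $\nabla\Phi$ takes finitely many values on that set. Being sublinear, $\Phi$ is the maximum of the corresponding linear functions, so $D$ is a polytope. This is a contradiction. Hence there are rational $z^0,z^1$ for which $\varphi$ is $C^3$ near $0$ and $\varphi''(0)>0$. Multiplying $z^1$ by a small positive rational gives the estimate on $[-1,1]$. Multiplying both vectors by a small positive rational then gives the remaining bounds.
\end{proof}

\begin{definition}
A circuit of size $m\ge1$ is a list of rational linear forms $\ell_j(u)=\sum_{i=0}^{j-1}\ell_{ji}u_i$, $j=1,\dots,m+1$, with $\sum_i|\ell_{ji}|\le1$. For $\omega\in(0,1]$, its value is $\ell_{m+1}(u)$, where
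\begin{equation}\label{gates}
u_0=1,\qquad u_j=\omega\,\varphi(\ell_j(u))\quad(j=1,\dots,m).
\end{equation}
\end{definition}

\begin{lemma}\label{circuit}
The following circuits can be constructed in polynomial time, independently of $\omega$.
\begin{itemize}
\item[(a)] For $h\ge1$, a circuit of size $4h$ with value in $(0,2^{-2^h}]$.
\item[(b)] For a straight-line program with nonzero output, a circuit whose value has the sign of that output.
\end{itemize}
\end{lemma}
\begin{proof}
We use the same letter for a linear form and its value. Let $p,q$ be forms in the existing gates whose $\ell_1$-norms sum to at most $12$. Add four gates with forms $(p+q)/12$, $p/12$, $q/12$ and $0$. Let $p*q$ be the sum of their outputs with signs $+,-,-,+$. This form has norm $4$. If the values satisfy $|p|+|q|\le12$, then
\begin{equation}\label{prod}
p*q=\omega\int_0^{p/12}\!\!\int_0^{q/12}\varphi''(s+t)\,ds\,dt=\alpha pq(1+\vartheta),\qquad |\vartheta|\le\frac{|p|+|q|}{12},
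\end{equation}
where $\alpha=\omega\varphi''(0)/144$.

(a) Put $t_0=u_0/2$ and $t_{j+1}=t_j*t_j$. By (\ref{prod}), $0<t_{j+1}\le t_j^2$. Take $t_h/4$ as the last form.

(b) Let the program compute $\kappa_0=1,\kappa_1,\dots,\kappa_\tau$, with $\tau\ge1$. Then $|\kappa_i|\le B:=2^{2^\tau}$. Apply (a) with $h=2\tau+3$, and put
$$
c_0=t_h,\qquad c_{j+1}=\alpha c_j^2,\qquad \delta_j=(16B^3)^jc_0 .
$$
Then $0<c_j\le c_0$, and $\delta_\tau<1$ because $\tau(4+3\cdot2^\tau)<2^h$. We construct forms $w^j_i$, $0\le i\le j\le\tau$, with
\begin{equation}\label{layer}
|w^j_i/c_j-\kappa_i|\le\delta_j .
\end{equation}
Start with $w^0_0=t_h$. For $i\le j$ let $w^{j+1}_i=w^j_i*w^j_0$. Let $w^{j+1}_{j+1}$ be $w^j_r*w^j_s$ if $\kappa_{j+1}=\kappa_r\kappa_s$, and $(w^j_r\pm w^j_s)*w^j_0$ if $\kappa_{j+1}=\kappa_r\pm\kappa_s$.

After division by $c_j$, each factor is within $2\delta_j$ of the intended integer. That integer has modulus at most $2B$, so the factor has modulus at most $3B$. By (\ref{prod}), the error in layer $j+1$ is at most $10B\delta_j+5B^3c_0\le\delta_{j+1}$. This proves (\ref{layer}). Take $w^\tau_\tau/4$ as the last form.
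\end{proof}

We now make the multipliers of an inconsistent system evaluate a given circuit of size $m$. Let $\omega=1/(1000m^2)$ and ${\cal K}=\R_+\times K_0^m\times\R^2_+$, with elements $Z=(Z_0,Z_1,\dots,Z_m,Z_+,Z_-)$. Define a linear map $A$ by
\begin{equation}\label{rows}
\begin{aligned}
(AZ)_0&=Z_0+\omega\Big[\sum_{j=1}^m\ip{z^0+\ell_{j0}z^1}{Z_j}+\ell_{m+1,0}Z_+\Big],\\
(AZ)_i&=\ip{e}{Z_i}+\omega\Big[\sum_{j=i+1}^m\ell_{ji}\ip{z^1}{Z_j}+\ell_{m+1,i}Z_+\Big]\qquad(1\le i\le m),\\
(AZ)_{m+1}&=Z_++Z_- .
\end{aligned}
\end{equation}
Every row of $A$ has $\ell_1$-norm at most $2$. For $u=(u_0,\dots,u_{m+1})$ we have
\begin{equation}\label{adj}
A^Tu=\Big(u_0,\ \big(u_je+\omega(u_0z^0+\ell_j(u)z^1)\big)_{j=1}^m,\ u_{m+1}+\omega\ell_{m+1}(u),\ u_{m+1}\Big).
\end{equation}
With $x$ indexed like $Z$, consider
\begin{equation}\label{inst}
\begin{array}{cl}
\min & f(x)=x_--x_+\\[3pt]
{\rm s.t.} & (Ax-\beta,\ x+\zeta)\in\{0\}^{m+2}\times{\cal K}.
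\end{array}
\end{equation}
Its right-hand side is $b=(-\beta,\zeta)$. Put $\beta^0=(-7m\omega,1,\dots,1)$ and $b^0=(-\beta^0,0)$.

\begin{proposition}\label{gadget}
Let $X=[-R_0,R_0]^n$, where $R_0$ is a large enough integer depending only on $K_0$ and $e$. Let $\|b-b^0\|_\infty\le1/(4000m)$. Then the constraints of (\ref{inst}) are inconsistent, and the following hold.
\begin{itemize}
\item[(a)] On $S(b)$ we have $f>0.8$ if the circuit has positive value, and $f<-0.8$ if it has negative value.
\item[(b)] If the circuit has value $\delta\in(0,1]$, then some $x'\in X$ has $f(x')<-0.8$ and $\theta_b(x')\le\min_X\theta_b+\delta$.
\end{itemize}
\end{proposition}
\begin{proof}
We work on $\R^n$ and check at the end that the box plays no role. For $Z\in{\cal K}$, let $\mu$ be the largest of the numbers $\ip{e}{Z_j}$, $1\le j\le m$, and $Z_++Z_-$. Each term $\omega[\cdots]$ in (\ref{rows}) has modulus at most $3m\omega\mu\le0.003\mu$. Hence $\ker A\cap{\cal K}=\{0\}$, and the cone $A{\cal K}$ is closed. Moreover, if $\|AZ-\beta^0\|_\infty\le0.1$, then
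\begin{equation}\label{apriori}
\mu\le2,\qquad Z_j\ne0\ \ (1\le j\le m),\qquad Z_++Z_-\ge0.9,\qquad (AZ)_0\ge-6m\omega .
\end{equation}

A shift $y=(y',y'')$ makes $x$ feasible exactly when $Z=x+\zeta+y''$ lies in ${\cal K}$ and
$$
AZ=\beta(y):=\beta+A\zeta-y'+Ay''.
$$
We have $\|\beta(0)-\beta^0\|_\infty\le\frac34m\omega$. The last inequality in (\ref{apriori}) therefore gives $\beta(0)\notin A{\cal K}$, so the constraints are inconsistent. A shift of least norm exists because $A{\cal K}$ is closed. For $s\in D$, the point $Z^\circ=(0,s,\dots,s,0,1)$ satisfies
$$
\|AZ^\circ-\beta(0)\|_1\le11m\omega(m+2)\le0.033 .
$$
Thus a least shift $y$ has $\|y\|\le0.033$, and consequently $\|\beta(y)-\beta^0\|_\infty\le0.1$.

Let $x$ be a point of least violation, with shift $y$, and let $Z=x+\zeta+y''$. Then (\ref{apriori}) holds and $\|x-Z\|_\infty\le0.034$. Since $\beta(ty)\notin A{\cal K}$ for $0\le t<1$, the point $AZ$ lies on the boundary of $A{\cal K}$. So there is $u\ne0$ with $A^Tu\in{\cal K}^*$ and $\ip{A^Tu}{Z}=0$. Orthogonality holds in each block. By (\ref{bdry}), (\ref{adj}) and (\ref{apriori}),
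$$
u_0\ge0,\qquad u_j=\omega\Phi(u_0z^0+\ell_j(u)z^1)\ \ (1\le j\le m),\qquad \min\{u_{m+1}+\omega\ell_{m+1}(u),\,u_{m+1}\}=0 .
$$
If $u_0=0$, these equations give $u=0$ by induction. Hence we may assume $u_0=1$. Then $Z_0=0$, and $u$ satisfies (\ref{gates}).

If $\ell_{m+1}(u)>0$, orthogonality gives $Z_+=0$. If $\ell_{m+1}(u)<0$, then $u_{m+1}>0$ and so $Z_-=0$. Since $Z_++Z_-\ge0.9$, this proves (a).

In (b) we have $Z_+=0$ and $u_{m+1}=0$. Put $Z'_0=Z'_-=0$ and $Z'_+=Z_-$. For $i=m,\dots,1$ in turn, let $Z'_i$ be the multiple of $Z_i$ for which $(AZ')_i=(AZ)_i$. By (\ref{rows}) and induction, $\ip{e}{Z_i'}\in[0.8,2]$, so $Z'\in{\cal K}$. The vectors $AZ'$ and $AZ$ differ only in coordinate $0$, and that difference equals
$$
\ip{u}{AZ'-AZ}=\ip{A^Tu}{Z'}=\omega\delta Z_-\in(0,\delta].
$$
Hence $x'=Z'-\zeta-y''$ is made feasible by a shift of norm at most $\|y\|+\delta$. This gives $\theta_b(x')\le\theta_b(x)+\delta$, and $f(x')<-0.8$.

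Finally, $Z$ and $Z'$ have $\mu\le2$ and first coordinate zero. As $D$ is compact, all points of least violation and $x'$ lie in $X$ when $R_0$ is large enough.
\end{proof}

\begin{theorem}\label{hard}
Theorem \ref{main}(ii) holds. Moreover, for every $h\ge1$ there is a problem (\ref{inst}) with $O(h)$ variables and encoding length polynomial in $h$, such that for all $b$ with $\|b-b^0\|_\infty\le1/(16000h)$:
\begin{itemize}
\item[(a)] every minimizer $x$ of $f+c\,\theta_b$ over $X$ with $0<c\le2^{2^h}$ has $f(x)<v(b)-\frac12$;
\item[(b)] if $\dist(x,S(b))\le\Gamma(\theta_b(x)-\min_X\theta_b)^{a}$ on $X$ with $a>0$, then $\log_2\Gamma\ge a2^h$.
\end{itemize}
\end{theorem}
\begin{proof}
Given a program with output $\kappa$, apply Lemma \ref{circuit}(b) to $2\kappa-1$. By Proposition \ref{gadget}(a), an approximation of $v(b)$ within $\frac12$, for any $b$ with $\|b-b^0\|_\infty\le1/(4000m)$, decides whether $\kappa>0$. Task (T1) at $b^0$ with $\varepsilon=1/(4000m)$ supplies one. Task (T2) with $\sigma=1/(4000m)$, $\varepsilon=\frac14$ and a random grid point supplies one with probability at least $\frac34$.

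For the rest use Lemma \ref{circuit}(a) and Proposition \ref{gadget}(b). A minimizer in (a) satisfies $f(x)\le f(x')+c\,2^{-2^h}<0.2$, while $v(b)>0.8$. Statement (b) follows from $\dist(x',S(b))\ge1.6/\sqrt2>1$.
\end{proof}

\begin{remark}\rm
Semialgebraicity was used only for cell decomposition. The theorem therefore covers the nonpolyhedral pointed cones definable in an o-minimal structure, such as the exponential and power cones. The proof is also unchanged if the violation is measured in any norm between $\|\cdot\|_\infty$ and $\|\cdot\|_1$.
\end{remark}

\section{Convex Polynomial Programming with Least Constraint Violation}

From now on $K$ is polyhedral and is given in both of the forms
$$
K={\rm cone}\{e_1,\dots,e_m\}=\{z:\ip{a_i}{z}\ge0,\ i=1,\dots,l\},
$$
with integer vectors $e_j$ and $a_i$. For the cones in Theorem \ref{main}(i), both lists have polynomial length. The numbers $\ip{a_i}{e_j}$ are nonnegative integers. For $T\subset[m]:=\{1,\dots,m\}$ put
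$$
e_T=\sum_{j\in T}e_j,\qquad I(T)=\{i:\ip{a_i}{e_j}=0\text{ for all }j\in T\}.
$$
Then $\ip{a_i}{e_T}\ge1$ for $i\notin I(T)$. Adding a large multiple of $e_T$ shows that
\begin{equation}\label{relax}
\{z:\ip{a_i}{z}\ge0,\ i\in I(T)\}=K+{\rm span}\{e_j:j\in T\}.
\end{equation}
For nonlinear programming, where $K=\{0\}^q\times\R^m_+$, passing to this larger cone deletes the inequalities indexed by $T$.

Fix an integer $R$ with $\|b\|\le R$ for the input $b$. All right-hand sides met later have norm at most $R+6\sum_j\|e_j\|$. Let $L$ be the encoding length of $f,g,d,K,X$ and $R$. {\it The letter $C$ denotes computable bounds of the form $2^{L^{O(1)}}$. They may change from line to line, but they do not depend on $b$ or on any accuracy parameter.}

We introduce the shift $y$ as a variable. Choose an integer $B\le C$ with $B\ge\max_X\|g\|+R+7\sum_j\|e_j\|$. Put $w=(x,y)$, $P=X\times[-B,B]^k$, and
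$$
q_i(w)=-\ip{a_i}{g(x)+y},\qquad s_i(w)=\ip{a_i}{b}-q_i(w),\qquad \Omega=\{w\in P:s_i(w)\ge0\text{ for all }i\}.
$$
The $q_i$ are convex and the slacks $s_i$ are concave. Let
$$
p_1(w)=\tfrac12\|y\|^2,\qquad p_2(w)=f(x),\qquad p_3(w)=\|x\|^2 .
$$
For $x\in X$ we have $\theta_b(x)=\min\{p_1(x,y):(x,y)\in\Omega\}$. So minimizing $p_1,p_2,p_3$ successively over $\Omega$ produces sets whose projections onto $x$ are $S(b)$, $S^*(b)$ and $\{x^*(b)\}$.

Let ${\cal Q}=\{p_1,p_2,p_3,q_1,\dots,q_l\}$. The diameter of $P$, and the values and Lipschitz constants of these polynomials on $P$, are at most $C$. For $q\in{\cal Q}$ define
$$
M_q=\int_{[0,1]^{n+k}}\nabla q(u)\nabla q(u)^T\,du .
$$
This rational matrix can be computed in polynomial time by integrating monomials.

\begin{lemma}\label{three}
Let $q\in{\cal Q}$. Then $M_qh=0$ if and only if $q$ is constant on every line with direction $h$. If $w,w'\in P$ and $\max\{q(w),q(w')\}-q(\frac{w+w'}2)\le\gamma$, then
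$$
\|M_q(w-w')\|\le C\gamma^{1/d}.
$$
\end{lemma}
\begin{proof}
We have $M_qh=0$ exactly when the polynomial $\nabla q(u)^Th$ vanishes on the cube, that is, identically. For the estimate it suffices to treat $0<\gamma\le1$. Put $w^0=(w+w')/2$, $h=(w-w')/2$ and $\phi(t)=q(w^0+th)-q(w^0)$. Convexity gives $\phi\le\gamma$ on $[-1,1]$ and $\phi(t)\ge-\phi(-t)$. So $|\phi|\le\gamma$ on $[-1,1]$. The extremal property of Chebyshev polynomials yields $|\phi(\pm t)|\le\gamma(2t)^d$ for $t\ge1$. Take $t=\gamma^{-1/d}$. For $u$ in the unit cube, convexity gives
$$
\nabla q(u)^T(w^0\pm th-u)\le q(w^0\pm th)-q(u)\le q(w^0)+2^d-q(u).
$$
Hence $|\nabla q(u)^Th|\le C/t$. Integrating $\nabla q(u)\nabla q(u)^Th$ completes the proof.
\end{proof}

A {\it slice} is a set
$$
F=\{w\in P:M_F(w-\bar w)=0\},
$$
where $\bar w\in P$ and $M_F$ is obtained by stacking some of the $M_q$. The point $\bar w$ need not be rational, and any point of $F$ may take its place. Hoffman's theorem \cite{Hoffman} bounds the distance to a nonempty polyhedron by a constant times the largest violation of its inequalities. The constant depends only on the coefficient matrix. For a rational matrix its logarithm is polynomial in the encoding length \cite[Chapter 10]{Schrijver}. Thus
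\begin{equation}\label{hoff}
\dist(w,F)\le C\|M_F(w-\bar w)\|_\infty\qquad(w\in P).
\end{equation}

For a compact set $F\subset P$ and $U\subset[m]$, define the margin
$$
\psi(F,U)=\max_{w\in F}\ \min_{i\notin I(U)}\frac{s_i(w)}{\ip{a_i}{e_U}},
$$
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Fix a parameter $\eta\in(0,1]$.

\begin{definition}
A pair $(F,U)$, consisting of a slice and a subset of $[m]$, is admissible if
\begin{itemize}
\item[(A1)] $s_i=0$ on $F$ for all $i\in I(U)$;
\item[(A2)] for each $j\notin U$ there is $i\in I(U)$ with $\ip{a_i}{e_j}>0$;
\item[(A3)] $\psi(F,U)\ge\eta/2$.
\end{itemize}
For such a pair and $T\subset U$, put $F[T]=\{w\in F:s_i(w)\ge0,\ i\in I(T)\}$.
\end{definition}

The sets $F[T]$ increase with $T$. The smallest is $F[\emptyset]=F\cap\Omega$, which is nonempty by (A1) and (A3).

An initial admissible pair is $(F^0,[m])$, where
$$
F^0=\{w\in P:s_i(w)=0,\ i\in I([m])\}\supset\Omega .
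$$
Indeed, for $i\in I([m])$ both $a_i$ and $-a_i$ lie in $K^*$, so $q_i$ is affine. For any $x\in X$, the point $(x,e_{[m]}-g(x)-b)$ lies in $F^0$. Hence $F^0$ is a slice and $\psi(F^0,[m])\ge1$.

\begin{lemma}\label{linear}
Let $(F,U)$ be admissible and $T\subset U$. Put
$$
\pi_T(w)=\|M_F(w-\bar w)\|_\infty+\max\big(\{0\}\cup\{-s_i(w):i\in I(T)\}\big).
$$
Then $\dist(w,F[T])\le(C/\eta)\,\pi_T(w)$ for all $w\in P$.
\end{lemma}
\begin{proof}
Let $w'$ be the projection of $w$ onto $F$. By (\ref{hoff}) there is $\epsilon\le C\pi_T(w)$ with $\|w-w'\|\le\epsilon$ and $s_i(w')\ge-\epsilon$ for $i\in I(T)$. By (A3), some $w^\circ\in F$ has $s_i(w^\circ)\ge\eta/2$ for all $i\notin I(U)$. By concavity and (A1), the point $(\eta w'+2\epsilon w^\circ)/(\eta+2\epsilon)$ lies in $F[T]$. Its distance from $w'$ is at most $C\epsilon/\eta$.
\end{proof}

For an objective $p\in\{p_1,p_2,p_3\}$, write
$$
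V(T)=\min_{F[T]}p,\qquad F_T=\Argmin_{F[T]}p .
$$
The next result is the main estimate. If every further relaxation lowers the optimal value noticeably, then the minimizers form a slice, and the growth exponent does not depend on the number of constraints.

\begin{proposition}\label{growth}
Let $(F,U)$ be admissible, $T\subset U$ and $0<\Delta\le1$. Suppose that
\begin{equation}\label{ess}
V(T\cup\{j\})\le V(T)-\Delta\qquad\text{for all }j\in U\setminus T .
\end{equation}
Then $F_T$ is a slice, whose matrix consists of $M_F$, $M_p$ and the $M_{q_i}$ with $i\in I(T)$. The pair $(F_T,T)$ satisfies (A1) and (A2), and
\begin{equation}\label{gr}
\dist(w,F_T)\le C\Big(\frac{p(w)-V(T)}{\Delta}\Big)^{1/d}\qquad(w\in F[T]).
\end{equation}
\end{proposition}
\begin{proof}
Let $w=(x,y)\in F[T]$ and $\gamma=p(w)-V(T)$. We first show that
\begin{equation}\label{slack}
0\le s_i(w)\le C\gamma/\Delta\qquad(i\in I(T)).
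\end{equation}
By (\ref{relax}), $g(x)+y+b=\sum_j\lambda_je_j$ with $\lambda_j\ge0$ for $j\notin T$. For $i\in I(T)$ we have
$$
s_i(w)=\sum_{j\notin T}\lambda_j\ip{a_i}{e_j},
$$
and all terms are nonnegative. Since $I(U)\subset I(T)$, conditions (A1) and (A2) give $\lambda_j=0$ for $j\notin U$.

Let $j\in U\setminus T$ and $w^j\in F_{T\cup\{j\}}$. Let $1\le C_0\le C$ bound all $|s_i|$ on $P$. For $i\in I(T\cup\{j\})$, both $s_i(w)$ and $s_i(w^j)$ are nonnegative. For the other $i\in I(T)$, we have $s_i(w)\ge\lambda_j$ and $s_i(w^j)\ge-C_0$. By concavity,
$$
\frac{C_0w+\lambda_jw^j}{C_0+\lambda_j}\in F[T].
$$
The value of $p$ at this point is at least $V(T)$. Convexity of $p$ and (\ref{ess}) therefore give $0\le C_0\gamma-\lambda_j\Delta$. This proves (\ref{slack}).

Fix $\bar w\in F_T$. The midpoint $w^0=(w+\bar w)/2$ lies in $F[T]$, and $V(T)\le p(w^0)\le V(T)+\gamma$. Applying (\ref{slack}) to $w^0$, we obtain
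$$
\max\{q_i(w),q_i(\bar w)\}-q_i(w^0)\le s_i(w^0)\le C\gamma/\Delta\qquad(i\in I(T)).
$$
Also $\max\{p(w),p(\bar w)\}-p(w^0)\le\gamma$. Let $F'$ be the slice through $\bar w$ with the matrix described in the statement. Lemma \ref{three} and (\ref{hoff}) give $\dist(w,F')\le C(\gamma/\Delta)^{1/d}$. The case $\gamma=0$ shows that $F_T\subset F'$. Conversely, $p$ and the $q_i$ with $i\in I(T)$ are constant on $F'\subset F$, so $F'\subset F_T$. This proves (\ref{gr}).

Condition (A1) is (\ref{slack}) with $\gamma=0$. Condition (A2) for $j\notin U$ is inherited from $U$. For $j\in U\setminus T$ it holds because (\ref{ess}) forces $I(T\cup\{j\})\ne I(T)$.
\end{proof}

We next describe the exceptional right-hand sides. Let ${\bf T}$ be a chain $[m]\supset T_1\supset\dots\supset T_r$ with $1\le r\le3$, where equalities are allowed. Starting from $F^0$, define
\begin{equation}\label{chain}
F^\nu=\Argmin\{p_\nu(w):w\in F^{\nu-1},\ s_i(w)\ge0,\ i\in I(T_\nu)\},\qquad \psi_{\bf T}(b)=\psi(F^r,T_r).
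\end{equation}
Only slacks with $i\in I(T_r)$ occur in the definition of $F^0,\dots,F^r$. These sets therefore do not change when $b$ moves along $e_{T_r}$, and so
\begin{equation}\label{shift}
\psi_{\bf T}(b+te_{T_r})=\psi_{\bf T}(b)+t\qquad(t\in\R).
\end{equation}

\begin{definition}
A right-hand side $b$ is $\eta$-regular if $|\psi_{\bf T}(b)|>\eta$ for every chain ${\bf T}$.
\end{definition}

\begin{proposition}\label{count}
On any grid $b^0+3\eta\{1,\dots,N\}^k$, the fraction of points that are not $\eta$-regular is at most $C/N$. Almost every $b$ is $\eta$-regular for some $\eta>0$.
\end{proposition}
\begin{proof}
There are at most $3\cdot4^m$ chains. Fix one and put $\bar e=e_{T_r}$. If $\bar e=0$, then $\psi_{\bf T}$ is infinite everywhere by (\ref{shift}). Otherwise, each class $b+3\eta\mathbb Z\bar e$ contains at most one point with $|\psi_{\bf T}|\le\eta$. Each class that meets the grid contains a grid point $b$ for which $b+3\eta\bar e$ is off the grid. There are at most $\|\bar e\|_1N^{k-1}$ such points. Summing over the chains proves the first statement. The set $\{\psi_{\bf T}=0\}$ is semialgebraic and meets each line with direction $\bar e$ at most once, so it has measure zero.
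\end{proof}

\section{The Facial Relaxation Method}

The method treats $p_1,p_2,p_3$ in turn. At each stage it discards the constraints that hardly affect the optimal value, and then makes sure that the discarded constraints can be satisfied with a margin.

Let $\rho=(\eta/C_1)^d\le\frac16$, where $C_1$ is a bound of type $C$ fixed in Lemma \ref{stage}. Start with $(F,U)=(F^0,[m])$. For $\nu=1,2,3$, perform the following steps with $p=p_\nu$.
\begin{itemize}
\item[] {\bf Step 1.} Set $T=\emptyset$.
\item[] {\bf Step 2.} Evaluate $V(\emptyset)-V(T\cup\{j\})$ for all $j\in U\setminus T$, with error at most $\rho^{m+1}$. If one of the results is at most $\rho^{m-|T|}$, add that $j$ to $T$ and repeat this step.
\item[] {\bf Step 3.} Evaluate $\psi(F_T,T)$ with error at most $\eta/4$. If the result is less than $3\eta/4$, replace $b$ by $b+2\eta e_T$.
\item[] {\bf Step 4.} Set $F^\nu=F_T$, $T_\nu=T$ and $(F,U)=(F^\nu,T_\nu)$.
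\end{itemize}
Let $b'$ be the final right-hand side. The procedure makes sense for real $b$. We analyze it first and then explain how the evaluations are done.

\begin{lemma}\label{stage}
Suppose that $(F,U)$ is admissible at the start of a stage. After Step 2, (\ref{ess}) holds with some $\Delta\in[\rho^m/2,1]$, and $\psi(F_T,T)\ge-\eta$. After Step 3, the pair $(F_T,T)$ is admissible.
\end{lemma}
\begin{proof}
Let $t=|T|$ at the end of Step 2, and put $\Delta=\rho^{m-t}/2$. The last accepted test gives
$$
V(\emptyset)-V(T)\le2\rho^{m+1-t}=4\rho\Delta,
$$
which is also true for $t=0$. Each rejected test gives $V(\emptyset)-V(T\cup\{j\})>\rho^{m-t}-\rho^{m+1}$. Subtracting, we obtain
$$
V(T)-V(T\cup\{j\})\ge(1-3\rho)\rho^{m-t}\ge\Delta .
$$

A point $w\in F_\emptyset$ lies in $F[T]$, and all its slacks are nonnegative. By (\ref{gr}) it is within $C(4\rho)^{1/d}$ of $F_T$. Hence $\psi(F_T,T)\ge-C\rho^{1/d}$. This is at least $-\eta$ for a suitable $C_1$.

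If Step 3 keeps $b$, the margin is at least $\eta/2$. If it changes $b$, then $F_T$ and the slacks indexed by $I(T)$ stay the same, and the margin increases by $2\eta$. So (A3) holds in both cases. Conditions (A1) and (A2) come from Proposition \ref{growth}.
\end{proof}

Consecutive thresholds in Step 2 differ by the fixed factor $\rho$, because (\ref{gr}) involves only the ratio of the two gaps. This is why the smallest threshold has polynomially many digits.

\begin{theorem}\label{eb}
Let $\|b\|\le R$. Then $b'\in b+K$ and $\|b'-b\|\le6\eta\sum_j\|e_j\|$. If $b$ is $\eta$-regular, then $b'=b$. The slice $F^3$ is a single point, whose $x$-component is $x^*(b')$. With $\Gamma=(C/\eta)^{m+1}$,
\begin{align}
\dist(x,S(b'))&\le\Gamma\big(\theta_{b'}(x)-\min\nolimits_X\theta_{b'}\big)^{1/d}&&(x\in X),\label{eb1}\\
\dist(x,S^*(b'))&\le\Gamma\big(f(x)-v(b')\big)^{1/d}&&(x\in S(b')).\label{eb2}
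\end{align}
In particular, error bounds with exponent $1/d$ hold at almost every right-hand side.
\end{theorem}
\begin{proof}
The first statement is clear from Step 3. Let $b$ be $\eta$-regular. As long as $b$ is unchanged, the margin in Step 3 is one of the numbers $\psi_{\bf T}(b)$. It is at least $-\eta$ by Lemma \ref{stage}, hence greater than $\eta$. So $b$ is never changed.

In general, a change made at stage $\nu$ or later lies in ${\rm cone}\{e_j:j\in T_\nu\}$. It decreases no slack, and it leaves those indexed by $I(T_\nu)$ unchanged. Therefore (\ref{chain}), the estimate (\ref{gr}) of each stage, and the admissibility of each pair $(F^\nu,T_\nu)$ all remain valid for $b'$. From now on $\Omega$ refers to $b'$.

We have $\Omega\cap F^{\nu-1}\subset F^{\nu-1}[T_\nu]$. The set $F^\nu$ of minimizers of $p_\nu$ over the larger set meets $\Omega$. Consequently
$$
\Argmin_{\Omega\cap F^{\nu-1}}p_\nu=\Omega\cap F^\nu ,
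$$
and the two problems have the same optimal value $V_\nu$. Since $\Omega\subset F^0$, the sets $\Omega\cap F^\nu$ project onto $S(b')$, $S^*(b')$ and $\{x^*(b')\}$. The matrices $M_{p_1}$ and $M_{p_3}$ have trivial common kernel, so $F^3$ is a single point.

Let $w\in\Omega\cap F^{\nu-1}$. Apply Lemma \ref{linear} to $(F^\nu,T_\nu)$ with $T=\emptyset$, and then (\ref{gr}). This gives
$$
\dist(w,\Omega\cap F^\nu)\le\frac C\eta\dist(w,F^\nu)\le\frac C\eta\,\rho^{-m/d}\big(p_\nu(w)-V_\nu\big)^{1/d}.
$$
Taking $w=(x,y)$, with $y$ the least shift for $x$, and $\nu=1,2$ proves (\ref{eb1}) and (\ref{eb2}). The last statement follows from Proposition \ref{count}, since $R$ is arbitrary.
\end{proof}

\begin{theorem}\label{time}
Given rational $b$, $\eta$ and $\varepsilon$, one can compute $b'$ and a rational $x$ with $\|x-x^*(b')\|\le\varepsilon$ deterministically, in time polynomial in $L$ and the encoding lengths of $b$, $\eta$ and $\varepsilon$.
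\end{theorem}
\begin{proof}
We use the following consequence of the ellipsoid method \cite[Section 4.3]{GLS}. Consider a function built by sums and maxima from explicitly given rational convex polynomials. A rational $\delta$-minimizer of it over a rational polytope can be found in time polynomial in the input length and $\log(1/\delta)$.

Call a slice $F$ {\it accessible} if $M_F$ is known and a rational point within $\delta$ of $F$ can be found in time polynomial in the input length and $\log(1/\delta)$. The slice $F^0$ is accessible, since we have exhibited a rational point in it.

Let $(F,U)$ be admissible with $F$ accessible, and let $T\subset U$. Let $1\le C_2\le C$ be a Lipschitz constant of $p$ on $P$. By Lemma \ref{linear}, there is $\Lambda\le C/\eta$ with $\Lambda\pi_T\ge2C_2\dist(\cdot,F[T])$ on $P$. If $w'$ is the projection of $w\in P$ onto $F[T]$, then
$$
p(w)+\Lambda\pi_T(w)\ge p(w')+C_2\|w-w'\|.
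$$
So the minimum of $p+\Lambda\pi_T$ over $P$ is $V(T)$, and every $\delta$-minimizer is within $\delta$ of a $\delta$-minimizer of $p$ over $F[T]$. Replacing $\bar w$ in $\pi_T$ by a rational point within $\delta'$ of $F$ changes this function by at most $C\Lambda\delta'$. Hence $V(T)$ and such a point can be computed in polynomial time. Step 2 needs $O(m^2)$ of these evaluations, and $\log(1/\rho^{m+1})$ is polynomial.

For the set $T$ found in Step 2, (\ref{gr}) shows that the computed point is within $\delta+C(2\delta/\rho^m)^{1/d}$ of $F_T$. The matrix of $F_T$ is given by Proposition \ref{growth}. Thus $F_T$ is accessible.

If every index lies in $I(T)$, the margin is $+\infty$. Otherwise $-\psi(F_T,T)$ is the minimum over $F_T$ of a maximum of convex polynomials. It is computed in the same way, using the exact penalty supplied by (\ref{hoff}). So Step 3 also takes polynomial time.

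There are only three stages, so the composition of these polynomial bounds is polynomial. Finally, accessibility of the single point $F^3$ gives $x$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}(i).} For (T1), choose $\eta$ with $6\eta\sum_j\|e_j\|\le\varepsilon$. For (T2), let $R$ bound the given cube, and take $N\ge C/\varepsilon$ with $\eta=\sigma/(3N)\le1$. By Proposition \ref{count} and Theorem \ref{eb}, $b'=b$ for all but a fraction $\varepsilon$ of the grid. In both cases apply Theorem \ref{time} with accuracy $\varepsilon/C$, and return $x$ and $f(x)$. \hfill$\Box$

\begin{corollary}\label{penalty}
Let $b$ be $\eta$-regular with $\|b\|\le R$, and let $c\ge1$. Every minimizer $x$ of $f+c\,\theta_b$ over $X$ satisfies $\dist(x,S^*(b))\le C\Gamma^2c^{-1/d^2}$.
\end{corollary}
\begin{proof}
Comparison with $x^*(b)$ gives $f(x)\le v(b)$ and $\theta_b(x)-\min_X\theta_b\le C/c$. By (\ref{eb1}), some $\hat x\in S(b)$ has $\|x-\hat x\|\le C\Gamma c^{-1/d}$. Then $f(\hat x)-v(b)\le C\Gamma c^{-1/d}$, and (\ref{eb2}) applies.
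\end{proof}

Dai and Zhang \cite{DZ} derive their L-stationary condition assuming that the matrix $H$ below is negative definite. That assumption forces $S(b)$ to be a single point. For quadratic constraints it can be dropped at almost every right-hand side.

\begin{corollary}
Let $K=\{0\}^q\times\R^m_+$ and $g(x)+b=(Ax-a,\,c(x))$, where the $c_j$ are concave quadratics. For almost every $b$ the following holds. Let $x\in S(b)\cap{\rm int}\,X$, and put $\gamma=\{j:c_j(x)<0\}$, $\beta=\{j:c_j(x)=0\}$ and
$$
H=\sum_{j\in\gamma}|c_j(x)|\nabla^2c_j-A^TA-{\cal J}c_\gamma(x)^T{\cal J}c_\gamma(x),
$$
where ${\cal J}$ denotes the Jacobian. Then $x\in S^*(b)$ if and only if there are $\lambda\in\R^n$ and $\mu\ge0$ with
$$
\nabla f(x)+H\lambda={\cal J}c_\beta(x)^T\mu .
$$
In that case $\nabla f(x)$ lies in the range of $H-{\cal J}c_\beta(x)^T{\cal J}c_\beta(x)$, so $x$ is L-stationary.
\end{corollary}
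\begin{proof}
Let $b$ be $\eta$-regular, and use unit vectors as generators. At the first stage, $V(T)$ is the minimum over $X$ of the function obtained from $\theta_b$ by deleting the terms with $j\in T$. For $T=T_1$ this minimum is attained at $x$ and equals $\theta_b(x)$. So $c_j(x)\ge0$ for $j\in T_1$. If $c_j(x)\ge0$ for some $j\notin T_1$, then the $j$th term and its gradient vanish at $x$. Deleting it would not change the minimum, contrary to (\ref{ess}). Thus $\gamma=[m]\setminus T_1$.

The kernel of $H$ consists of the directions along which $Ax$ and all $c_j$, $j\in\gamma$, are constant. By Lemma \ref{three} and Proposition \ref{growth},
$$
S(b)=\{x'\in X\cap(x+\ker H):c_j(x')\ge0,\ j\in T_1\}.
$$
By (A3), the inequalities $c_j\ge0$ hold strictly at some point of this set. The stated condition is therefore the necessary and sufficient Karush--Kuhn--Tucker condition. Since $H\preceq0$, the range of $H-{\cal J}c_\beta^T{\cal J}c_\beta$ is the sum of the ranges of $H$ and ${\cal J}c_\beta^T$.
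\end{proof}

\begin{remark}\rm
Let $d$ be even. The constraint $x^d\le t$ has violation $\frac12(x^d-t)^2$ for every $t<0$. So the exponent in (\ref{eb1}) cannot be improved, even almost everywhere. Some right-hand sides must be excluded. The system $x_1^d\le0$, $x_{j+1}^d\le x_j$ $(j<n)$ has the single solution $0$, while the point $x_j=t^{d^{n-j}}$ has norm at least $t$ and violation $\frac12t^{2d^n}$.
\end{remark}

\begin{remark}\label{nobox}\rm
The method also applies to the model on $\R^n$, with no assumption that a solution exists. Given an integer $R_1$, run it with $X=[-R_1-3,R_1+3]^n$ and $\varepsilon\le1$. If the output has $\|x\|\le R_1+1$, then $x^*(b')$ is interior to $X$. By convexity it is the least-norm solution on $\R^n$ for $b'$. Otherwise $\|x^*(b')\|>R_1$, and that problem has no solution of norm at most $R_1$. The running time is polynomial in $\log R_1$. Some such dependence is unavoidable, since the solutions of $x_1\ge2$, $x_{j+1}\ge x_j^2$ have exponentially many digits.
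\end{remark}

\section{Discussions}

Measured by computational complexity, the two questions of Dai and Zhang have different answers. For convex polynomial data and a rational polyhedral cone, one polynomial-time method handles feasible and infeasible problems, up to an arbitrarily small change of the right-hand side. For a pointed nonpolyhedral semialgebraic cone, no such method exists unless PosSLP is in P.

The reason is geometric. The directions along which a convex polynomial is constant form one rational subspace, so Hoffman's bound controls every slice. The extreme rays of a curved cone turn continuously, and the least shift can select among them by carrying out an arbitrary arithmetic computation.

The results have limits. The lower bounds concern bit complexity and the size of the penalty parameter, and they are consistent with the convergence of methods such as those in \cite{DZ2,ACT}. At an exceptional right-hand side our method solves the reported nearby problem, whose solution may be far from that of the given one. The method relies on the ellipsoid algorithm at high precision, and we have not tried to make it practical. It would be useful to find the sets $T_\nu$ from the multipliers of an interior-point or augmented Lagrangian method. It would also be interesting to classify the convex constraint sets that are not cones.

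\end{document}
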